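\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Dimension Walks from Normed Spaces\\ to Euclidean Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ be a norm on $\R^n$, and let $\varphi:[0,\infty)\to\R$ be a continuous function such that $\varphi\circ N$ is positive definite. We ask whether the same $\varphi$ is positive definite as a function of the Euclidean distance in $\R^k$. We prove that it is whenever $N$ is $2$-uniformly convex with constant $\kappa$ and $n\ge (k/\kappa)^{C_0}$, where $C_0$ is an absolute constant. Hence a random variable that has a finite moment of order $p\in(1,2]$, and an $n$-dimensional version in the sense of Eaton, is a coordinate of a rotation invariant vector of dimension $\lfloor (p-1)n^{1/C_0}\rfloor$. The threshold $p=1$ is exact: for every $n$ we construct an integrable variable that has an $n$-dimensional version and is not a coordinate of any rotation invariant vector in $\R^4$. We also extend Schoenberg's differentiability theorem, with no loss in the order, to all $2$-uniformly convex norms and to all $\ell_\alpha$ gauges, $0<\alpha<\infty$.
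\end{abstract}

\section{Introduction}

\subsection{Context}

A dimension walk turns a positive definite function on one space into a positive definite function on a space of another dimension. The walks of Lopez de Prado, Peron and Porcu (2022) act on the generalized spaces $\S^d\times\R^k$, and they begin and end with the Euclidean norm on the flat factor. This paper is about walks that begin with another norm. We have three reasons to look for them.

a) A covariance of the form $\varphi\circ N$ models an anisotropy whose contours need not be ellipsoids. The Mont\'ee, the Descente and the turning bands method (Matheron, 1973) are theorems about Euclidean spaces. They apply to $\varphi$ once it is known to be valid in some Euclidean dimension.

b) Among their motivations, Lopez de Prado et al.\ (2022) list the projection operators for $\alpha$-symmetric distributions. These distributions are examples of the $n$-dimensional versions of Eaton (1981), that is, random vectors all of whose one-dimensional projections agree in law up to scale. Rotation invariant vectors are the basic examples. One would like to know how far other versions enlarge the set of possible marginals.

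c) By Dvoretzky's theorem, a normed space of large dimension contains almost Euclidean subspaces. Positive definiteness, however, can be destroyed by an arbitrarily small change of the distance. It is therefore not clear that any exact Euclidean property is inherited in finite dimensions.

\subsection{Literature Review}

Schoenberg (1938) characterized the radial positive definite functions on $\R^n$. He also showed that they have $\lfloor (n-1)/2\rfloor$ continuous derivatives away from the origin, an order that is optimal (Gneiting, 1999). Cambanis, Keener and Simons (1983) characterized the positive definite functions of the $\ell_1^n$ norm. Their representation shows that these functions are also valid on the Euclidean space $\R^n$, and Gneiting (1998) expressed it through a dimension walk. For the other $\ell_\alpha^n$ gauges, Richards (1986) and Gneiting (1998) give partial descriptions.

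For general norms, the two results closest to ours are the following. Eaton (1981) observed that a version with finite variance is a linear image of a rotation invariant vector. Christensen and Ressel (1983) used Dvoretzky's theorem to prove that a positive definite function of the norm of an \emph{infinite-dimensional} Banach space is valid on every Euclidean space. Much of the later work asks which norms admit a nonconstant positive definite function at all; see Misiewicz (1996) and Koldobsky (2005). In particular, Koldobsky (2009) proved that such a norm embeds in $L_0$.

\subsection{The Problem, and Our Contribution}

Let $k(n,p)$ be the largest integer $k$ with the following property: every random variable that has a finite moment of order $p$ and an $n$-dimensional version is a coordinate of a rotation invariant vector in $\R^k$. Eaton's observation gives $k(n,2)=n$. For $p<2$ we know of no earlier result that excludes $k(n,p)=1$ for all $n$. We prove that, for an absolute constant $C_0$ and all $n\ge2$,
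\begin{equation}\label{eq:main}
k(n,p)\ge \big\lfloor (p-1)\,n^{1/C_0}\big\rfloor \quad\text{if }1<p\le2,
\qquad\qquad k(n,p)\le 3\quad\text{if }0<p\le 1 .
\end{equation}
So $k(n,p)$ tends to infinity with $n$ if and only if $p>1$.

The lower bound comes from an exact, finite-dimensional form of the Christensen--Ressel theorem for $2$-uniformly convex norms. The upper bound shows that no such theorem holds for all norms, or even for all subspaces of $L_1$. The method also proves Schoenberg's differentiability theorem for every gauge with some curvature.

Section 2 fixes the notation. Section 3 introduces the two operations used in the proofs. The results are stated in Section 4 and proved in Appendix A.

\section{Notations and Background}

We write $|x|$ for the Euclidean norm, and $\hat\psi(\xi)=\int\psi(x)e^{-i\ip{\xi}{x}}dx$. A \emph{gauge} on $\R^n$ is a continuous function $N$, positive off the origin, with $N(tx)=|t|N(x)$. We denote by $\cP(N)$ the class of continuous $\varphi:[0,\infty)\to\R$ with $\varphi(0)=1$ for which $\varphi\circ N$ is positive definite. For the Euclidean norm of $\R^k$ we write $\cP(\R^k)$.

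Let $\varphi\in\cP(N)$. By Bochner's theorem, there are a random vector $X$ with characteristic function $\varphi\circ N$ and a random variable $Y$ with characteristic function $\varphi(|\cdot|)$. They satisfy
\begin{equation}\label{eq:version}
\ip{X}{x}\overset{d}{=}N(x)\,Y,\qquad x\in\R^n .
\end{equation}
If (\ref{eq:version}) holds for some gauge $N$, then $X$ is called an \emph{$n$-dimensional version} of $Y$. We have $\varphi\in\cP(\R^k)$ exactly when $Y$ is distributed as a coordinate of a rotation invariant vector in $\R^k$. The class $\cP(N)$ is unchanged by a linear change of coordinates, and it can only grow when $N$ is restricted to a subspace.

We write $\cP(\S^d\times N)$ for the class of continuous $\varphi:[-1,1]\times[0,\infty)\to\R$ such that $\varphi(\ip{x}{x'},N(y-y'))$ is a positive definite kernel on $\S^d\times\R^n$. In the Euclidean case this is the class $\cP(\S^d\times\R^k)$ of Lopez de Prado et al.\ (2022).

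For $0<\kappa\le1$, we call a norm \emph{$\kappa$-convex} ($2$-uniformly convex with constant $\kappa$) if
\begin{equation}\label{eq:convex}
N(x+y)^2+N(x-y)^2\ge 2N(x)^2+2\kappa N(y)^2\qquad\text{for all }x,y .
\end{equation}

\subsection{Some Useful Facts}

\textbf{(F1)} For $1<p\le2$, the norm of $L_p$ is $(p-1)$-convex (Ball, Carlen and Lieb, 1994).

\medskip\noindent
\textbf{(F2)} There is an absolute constant $c>0$ with the following property. Let $N$ be a $\kappa$-convex norm on $\R^n$, let $0<\varepsilon<1/2$, and let $m\le c\kappa\varepsilon^3n$. Then some $m$-dimensional subspace has Banach--Mazur distance at most $1+\varepsilon$ from the Euclidean space. Indeed, iterating (\ref{eq:convex}) gives $\E N(\sum\pm y_i)^2\ge\kappa\sum N(y_i)^2$ for independent random signs. The assertion is then Dvoretzky's theorem for spaces of cotype $2$ (Figiel, Lindenstrauss and Milman, 1977; see also Milman and Schechtman, 1986).

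\medskip\noindent
\textbf{(F3)} Let $0<p<2$. A normed space $(\R^n,N)$ embeds isometrically in $L_p$ if and only if the Fourier transform of $N^p$ is nonpositive off the origin. In that case $\exp(-N^p)$ is positive definite (Koldobsky, 2005, Chapter 6).

\medskip\noindent
\textbf{(F4)} A continuous function $\varphi$ belongs to $\cP(\S^d\times N)$ if and only if $\varphi(x,t)=\sum_{j\ge0}f_j(t)c_j(x)$, where each $f_j\circ N$ is continuous and positive definite and $\sum_j f_j(0)<\infty$. Here the $c_j$ are the Gegenbauer polynomials of index $(d-1)/2$, normalized by $c_j(1)=1$ (Berg and Porcu, 2017, Theorem 3.3, for the group $\R^n$).

\section{An Account of the Mont\'ee on the Logarithmic Scale}

Matheron's Mont\'ee sends $\varphi$ to $t\mapsto\int_t^\infty u\varphi(u)\,du$ and lowers the dimension by two. On the spectral density of $\varphi$ it acts as $-t^{-1}\partial_t$. We use it in a form that needs no integrability of $\varphi$.

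For a real random variable $W$, let $h_W$ be the law of $\log|W|$ on the event $W\ne0$. Products of independent variables then correspond to convolutions. Write $D=d/d\ell$ and $E_a(\ell)=ae^{a\ell}1_{\ell<0}$, so that $(1-D/a)E_a$ is the Dirac mass $\delta_0$. For odd $k\ge3$, put
\[
T_k=(1-D)(1-D/3)\cdots(1-D/(k-2)).
\]
If $W$ has an even density $g$, then
\begin{equation}\label{eq:T}
T_kh_W(\ell)=\frac{2}{(k-2)!!}\;t^k\,(-t^{-1}\partial_t)^{(k-1)/2}g(t),\qquad t=e^\ell .
\end{equation}
If $W$ is a coordinate of a uniform point of $\S^{k-1}$, a comparison of moments gives
\begin{equation}\label{eq:sphere}
h_W=E_1*E_3*\cdots*E_{k-2}.
\end{equation}
Now suppose that $h_Y$ is smooth, with bounded and integrable derivatives. Then $h_Y=(T_kh_Y)*E_1*\cdots*E_{k-2}$, and therefore
\begin{equation}\label{eq:criterion}
T_kh_Y\ge0\quad\Longrightarrow\quad\varphi\in\cP(\R^k).
\end{equation}

\subsection{Tangential Averages on Normed Spaces}

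In place of rotations we use small random displacements tangent to the unit sphere of $N$. Such a displacement changes $N$ only to second order, but it typically changes a linear functional to first order.

We call a gauge $N$ on $\R^m$ \emph{curved}, with constant $A\ge1$, if there are a random point $\theta$ with $N(\theta)=1$ and a random linear hyperplane $H$, with orthogonal projection $P$, such that
\begin{align}
\E\sup\big\{|N(\theta+y)-1|:\ y\in H,\ |y|\le\lambda\big\}&\le A\lambda^2, &&0<\lambda\le1,\label{eq:flat}\\
\PP\big(|P\xi|\le s|\xi|\big)&\le (As)^{m-1}, &&s>0,\ \xi\ne0.\label{eq:spread}
\end{align}

\begin{lem}\label{lem:curved}
(i) A gauge is curved if it is of class $C^2$ near a point at which its unit sphere has nonzero Gauss curvature.

(ii) A $\kappa$-convex norm on $\R^m$ with $|x|\le N(x)\le K|x|$ is curved with constant $A=CK^3m^3/\kappa$, where $C$ is absolute.
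\end{lem}

\section{Dimension Walks from the Class $\cP(N)$}

All proofs are given in Appendix A.

\subsection{Walks to Euclidean Spaces}

The main result is an inclusion between classes, so the function $\varphi$ is neither modified nor approximated.

\begin{thm}\label{thm:walk}
There is an absolute constant $C_0$ with the following property. Let $N$ be a $\kappa$-convex norm on $\R^n$, and let $k\ge2$ be an integer with $n\ge(k/\kappa)^{C_0}$. Then
\[
\cP(N)\subset\cP(\R^k).
\]
\end{thm}

By (F1), the theorem applies with $\kappa=p-1$ to every $n$-dimensional subspace of $L_p$, $1<p\le2$. This includes the $\alpha$-symmetric classes with $1<\alpha\le2$.

\begin{cor}\label{cor:eaton}
Let $1<p\le2$, $k\ge2$ and $n\ge(k/(p-1))^{C_0}$. If $\E|Y|^p<\infty$ and $Y$ has an $n$-dimensional version, then $Y$ is distributed as a coordinate of a rotation invariant vector in $\R^k$. In particular, $Y$ is unimodal if $n\ge(3/(p-1))^{C_0}$.
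\end{cor}

\begin{cor}\label{cor:product}
Under the hypotheses of Theorem \ref{thm:walk}, $\cP(\S^d\times N)\subset\cP(\S^d\times\R^k)$ for every $d\ge1$.
\end{cor}

\subsection{Differentiability}

The Descente requires derivatives. For these, no dimension is lost.

\begin{thm}\label{thm:smooth}
Let $n\ge3$, and let $N$ be a curved gauge on $\R^n$. Then every $\varphi\in\cP(N)$ has $\lfloor(n-1)/2\rfloor$ continuous derivatives on $(0,\infty)$.
\end{thm}

\begin{rem}
By Lemma \ref{lem:curved}, this covers every $2$-uniformly convex norm. It also covers the $\ell_\alpha^n$ gauges for $0<\alpha<\infty$, $\alpha\ne1$. For $\alpha=1$ the conclusion follows from Cambanis et al.\ (1983). The Euclidean case shows that the order cannot be raised.
\end{rem}

\subsection{Failure at the First Moment}

Theorem \ref{thm:walk} is false without a uniform convexity constant, and Corollary \ref{cor:eaton} is false for $p=1$.

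\begin{thm}\label{thm:fail}
For every $n\ge2$ there are a norm $N$ on $\R^n$ and a function $\varphi\in\cP(N)$ with $\varphi\notin\cP(\R^4)$. Moreover, $N$ is smooth off the origin, $(\R^n,N)$ embeds isometrically in $L_1$, and the variable $Y$ associated with $\varphi$ satisfies $\E|Y|<\infty$.
\end{thm}

\begin{rem}
Corollary \ref{cor:eaton} and Theorem \ref{thm:fail} give (\ref{eq:main}). We leave two questions open. For $1<p<2$ we do not determine the order of $k(n,p)$, which lies between a power of $n$ and $n$. For $p\le1$ we do not determine which of the values $1,2,3$ it takes.
\end{rem}

\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{thm}{0}

Auxiliary random vectors are always taken to be independent of $X$ and $Y$.

\begin{proof}[\bf Proof of Lemma \ref{lem:curved}]
(i) Take a small compact patch of $\{N=1\}$ on which the Gauss map is a diffeomorphism. Let $\theta$ be uniform on the patch, and let $H=\nabla N(\theta)^\perp$. Taylor's formula gives (\ref{eq:flat}). The unit normal has a bounded density on $\S^{m-1}$, which gives (\ref{eq:spread}).

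(ii) Let $z$ be uniform on the shell $1/2\le|z|\le1$, and put $\theta=z/N(z)$. Almost surely $N$ is differentiable at $\theta$, and we take $H=\nabla N(\theta)^\perp$. Write
\[
\Delta_{i,a}(x)=N(x+ae_i)+N(x-ae_i)-2N(x),
\]
which is nonnegative and nondecreasing in $a>0$. The function $y\mapsto N(\theta+y)-1-\ip{\nabla N(\theta)}{y}$ is convex and nonnegative. The ball $|y|\le\lambda$ lies in the convex hull of the points $\pm ae_i$ with $a=\sqrt m\,\lambda$. Since $1/2\le N(z)\le K$, the supremum in (\ref{eq:flat}) is therefore at most
\[
\sum_i\Delta_{i,a}(\theta)\le2\sum_i\Delta_{i,Ka}(z).
\]
The integral of $\Delta_{i,Ka}$ over any line parallel to $e_i$ equals $2N(e_i)(Ka)^2$. Hence $\E\Delta_{i,Ka}(z)\le CmK^3a^2$, and (\ref{eq:flat}) follows.

Next let $\theta,\theta'$ be points of differentiability on $\{N=1\}$, with outer unit normals $\nu,\nu'$. By (\ref{eq:convex}), $N((\theta+\theta')/2)\le1-\kappa|\theta-\theta'|^2/8$. Thus $\ip{\nabla N(\theta)}{\theta-\theta'}\ge\kappa|\theta-\theta'|^2/4$. We add the same inequality with the two points exchanged, after dividing each by the length of its gradient, which is at most $K$. This gives $|\theta-\theta'|\le2K|\nu-\nu'|/\kappa$.

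If $|P\xi|\le s|\xi|$, then $\nu$ is within $2s$ of $\pm\xi/|\xi|$. As $|\theta|\ge1/K$, the uniform direction $z/|z|$ then lies in one of two fixed sets of diameter at most $8K^2s/\kappa$. This event has probability at most $(CK^2s/\kappa)^{m-1}$.
\end{proof}

The next lemma removes a convolution with a narrow probability measure. Let $G_v$ be the centred Gaussian density of variance $v$. Fix $m\ge2$ and a weight $w>0$ on $\R$ with $w(\ell+s)\le e^{m|s|}w(\ell)$, and put $\|u\|_w=\sup|u|/w$. For $v\le m^{-2}$, direct integration gives
\begin{equation}\label{eq:heat}
\|u*D^iG_v\|_w\le C_i\,v^{-i/2}\|u\|_w ,
\end{equation}
where $C_i$ depends only on $i$.

\begin{lem}\label{lem:deconv}
There is an absolute constant $c_0\in(0,1]$ with the following property. Let $0<v\le m^{-2}$ and $v'=(1-1/m)v$. Let $\eta$ be a probability measure on $[-1/m,1/m]$ with $\int|s|\,d\eta(s)\le c_0\sqrt{v/m}$. Then, for every tempered distribution $u$,
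\[
\|u*G_v\|_w\le\|u*\eta*G_v\|_w+\tfrac14\|u*G_{v'}\|_w .
\]
\end{lem}

\begin{proof}
Put $U=u*G_v$. By the mean value theorem, $\|U-U*\eta\|_w\le e\,\|DU\|_w\int|s|\,d\eta$. Since $DU=(u*G_{v'})*DG_{v/m}$, it remains to apply (\ref{eq:heat}).
\end{proof}

When we iterate this lemma we use the inequality $(1-1/m)^{-m/2}\le2$. We also use Taylor's formula for the heat flow: for $0<v<v_0$ and $j\ge1$,
\begin{equation}\label{eq:taylor}
u*G_v=\sum_{i<j}\frac{(v-v_0)^i}{2^i\,i!}\,D^{2i}u*G_{v_0}
+\frac{(-1)^j}{2^j(j-1)!}\int_v^{v_0}(s-v)^{j-1}D^{2j}u*G_s\,ds .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:walk}]
Since $k+1\le k^2$, it is enough to treat odd $k\ge3$. Put
\[
m=21k,\qquad M=2k+2 .
\]
As in Christensen and Ressel (1983), we first pass to an almost Euclidean subspace. By (F2), it suffices to find an absolute constant $C_1$ for which the following holds: if $N$ is a $\kappa$-convex norm on $\R^m$, and its Banach--Mazur distance $e^\sigma$ from the Euclidean space satisfies $\sigma\le(\kappa/m)^{C_1}$, then $\cP(N)\subset\cP(\R^k)$.

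We may assume that $\sigma>0$ and that $\sigma_1:=40m^2\sigma\le1/2$. We choose coordinates in which $|x|\le N(x)\le e^\sigma|x|$. In this proof, $C$ and $c$ are positive absolute constants, and $\Lambda$ is a quantity bounded by $(m/\kappa)^{Cm}$. Their values may change from line to line.

Let $\varphi\in\cP(N)$, and let $X,Y$ be as in (\ref{eq:version}). Multiplying $X$ and $Y$ by an independent positive variable preserves (\ref{eq:version}). We take one whose logarithm has a smooth density supported close to $0$. As $\cP(\R^k)$ is closed under weak convergence of $Y$, we may thus assume that $h_Y$ is smooth, with bounded and integrable derivatives.

Put $q=T_kh_Y$. By (\ref{eq:criterion}) we must show that $q\ge0$. By rescaling $X$, it is enough to show that $q(0)\ge0$. Define
\[
w(\ell)=\E\min\big\{(|X|e^{-\ell})^2,\ (|X|e^{-\ell})^{-k}\big\},\qquad
S=\E\big[\,|X|^{-k};\ |X|>2\,\big].
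\]
Note that $w(\ell+s)\le e^{k|s|}w(\ell)$.

A coordinate of a uniform point of the unit ball in dimension $j\in\{m-1,m\}$ has a density proportional to $(1-s^2)_+^{(j-1)/2}$. By Leibniz's rule, the derivatives of this density up to order $10k$ are continuous and bounded by $\Lambda$. We use this in the first two steps.

\medskip\noindent
\textbf{Step 1: regularity.} We show that
\begin{equation}\label{eq:reg}
|D^Mq|\le\Lambda w .
\end{equation}
Take $\theta$, $H$ and $A$ from Lemma \ref{lem:curved}(ii) with $K=2$. We may assume that $A\ge4m^2$. Given $\theta$ and $H$, let $\zeta$ be uniform on the unit ball of $H$. For $0<\lambda\le1/(2m)$, put $x=\theta+\lambda\zeta$, and let $\eta_\lambda$ be the law of $\log N(x)$. This law is supported in $[-1/m,1/m]$; indeed $1\le N(x)\le1+2\lambda$. By (\ref{eq:flat}), $\int|s|\,d\eta_\lambda\le A\lambda^2$. By (\ref{eq:version}), the variable $W=\ip{X}{x}$ satisfies $h_W=h_Y*\eta_\lambda$.

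Condition on $X\ne0$, $\theta$ and $H$. Put $\rho=|X|$ and $\beta=\lambda|PX|$, so that $0<\beta\le\rho$ almost surely. The symmetrized conditional density $g$ of $W$ vanishes for $|t|\ge2\rho$. It satisfies $|g^{(i)}|\le\Lambda\beta^{-1-i}$ for $i\le10k$.

For an even function $f$ we have $t^{-1}f'(t)=\int_0^1f''(st)\,ds$. Hence the $i$-th derivative of $(t^{-1}\partial_t)^{(k-1)/2}g$ is bounded by $\sup|g^{(k-1+i)}|\le\Lambda\beta^{-k-i}$, for $i\le3M$. Let $0\le r\le3M$. By (\ref{eq:T}), with $t=e^\ell$, the conditional law of $W$ therefore satisfies
\[
|D^rT_kh_W(\ell)|\le\Lambda\sum_{i\le r}(t/\beta)^{k+i}\,1_{t\le2\rho}
\le\Lambda\,(\rho/\beta)^{k+r}\min\big\{(\rho/t)^2,\ (t/\rho)^k\big\}.
\]
Since $k+r\le m-2$, inequality (\ref{eq:spread}) gives $\E(|\xi|/|P\xi|)^{k+r}\le mA^{k+r}$ for every $\xi\ne0$. Removing the conditioning, we obtain
\begin{equation}\label{eq:averaged}
|D^rq*\eta_\lambda|\le\Lambda\lambda^{-k-r}w .
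\end{equation}

Fix $\varepsilon>0$, and put $F_r(v)=\|D^rq*G_v\|_{w+\varepsilon}$. This is a bounded function of $v$. For $v\le m^{-2}$, choose $\lambda$ with $A\lambda^2=c_0\sqrt{v/m}$. Lemma \ref{lem:deconv} and (\ref{eq:averaged}) give
\[
F_r(v)\le\Lambda v^{-(k+r)/4}+\tfrac14F_r\big((1-1/m)v\big).
\]
Iteration yields $F_r(v)\le\Lambda v^{-(k+r)/4}$, uniformly in $\varepsilon$.

Now apply (\ref{eq:taylor}) with $u=D^Mq$, $j=M$ and $v_0=m^{-2}$, and let $v\to0$. Each term of the sum has norm at most $\Lambda$. So has the integral, because $M-1-(k+3M)/4=(k-2)/4>0$. Letting $\varepsilon\to0$ proves (\ref{eq:reg}).

\medskip\noindent
\textbf{Step 2: a non-Euclidean norm forces a tail.} We show that
\begin{equation}\label{eq:tail}
\sigma^{k+1}w(0)\le\Lambda S .
\end{equation}
This is a truncated and quantitative form of Eaton's finite variance argument. Put
\[
I=\E\big[\,|X|^2;\ |X|\le2\,\big],\qquad Q(x)=\E\big[\ip{X}{x}^2;\ |X|\le2\,\big].
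\]
Since $w(0)\le I+S$, it suffices to bound $\sigma^{k+1}I$.

Let $x_+$ and $x_-$ maximize and minimize the quadratic form $Q$ on $\{N=1\}$. The trace of $Q$ is $I$, so $Q(x_+)\ge I/(4m)$. By the definition of the Banach--Mazur distance, $Q(x_-)\le e^{-2\sigma}Q(x_+)$. Hence
\begin{equation}\label{eq:gap}
Q(x_+)-Q(x_-)\ge\sigma I/(4m).
\end{equation}

Let $0<\lambda\le1/4$, and put $y_\pm=x_\pm+\lambda\zeta_\pm$, with $\zeta_\pm$ independent and uniform on the unit ball of $\R^m$. Then $|y_\pm|\le5/4$ and $|N(y_\pm)-1|\le2\lambda$. By (\ref{eq:version}), the two variables
\[
W_+=N(y_-)\ip{X}{y_+},\qquad W_-=N(y_+)\ip{X}{y_-}
\]
have the same law.

Let $\Psi$ be the product of $2s^{k+1}/(k+1)!$ with a fixed smooth cutoff that equals $1$ on $[-4,4]$ and vanishes off $[-5,5]$. Then $\|\Psi\|_{L^1}\le C$, and $f=\Psi^{(k-1)}$ equals $s^2$ on $[-4,4]$. We split the identity $\E f(W_+)=\E f(W_-)$ according to the size of $X$.

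On $\{|X|\le2\}$ we have $|W_\pm|\le4$, so $f(W_\pm)=W_\pm^2$. On $\{|X|>2\}$, condition on $X$ and $y_\mp$. The conditional density of $W_\pm$ has a $(k-1)$-th derivative bounded by $\Lambda(\lambda|X|)^{-k}$. After $k-1$ integrations by parts, the conditional mean of $f(W_\pm)$ obeys the same bound. Therefore
\[
\big|\E\big[N(y_-)^2Q(y_+)-N(y_+)^2Q(y_-)\big]\big|\le\Lambda\lambda^{-k}S .
\]
The left side is at least $Q(x_+)-Q(x_-)-C\lambda I$. Taking $\lambda=c\sigma/m$ with $c$ small and using (\ref{eq:gap}), we obtain (\ref{eq:tail}).

\medskip\noindent
\textbf{Step 3: positivity.} Let $u$ be uniform on $\S^{m-1}$. Let $\eta$ be the law of $\log N(u)$, which is supported in $[0,\sigma]$, and put $\mu=h_{|X|}$. By (\ref{eq:version}) and (\ref{eq:sphere}), $h_Y*\eta=\mu*E_1*\cdots*E_{m-2}$. Applying $T_k$ gives $q*\eta=\mu*b$, where
\[
b(\ell)=E_k*E_{k+2}*\cdots*E_{m-2}(\ell)=c_b\,e^{k\ell}(1-e^{2\ell})_+^{L},\qquad L=10k-1 .
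\]
Here $c_b=2/B(k/2,L+1)$, with $B$ the beta function, so $1\le c_b\le\Lambda$. It follows that
\begin{equation}\label{eq:neumann}
q=\mu*\tilde b+(\delta_0-\eta)^{*M}*q,\qquad \tilde b=\sum_{i<M}(\delta_0-\eta)^{*i}*b .
\end{equation}
For a function $f$ that is smooth on $[\ell-i\sigma,\ell]$, we have
\begin{equation}\label{eq:diff}
|(\delta_0-\eta)^{*i}*f(\ell)|\le\sigma^i\sup_{[\ell-i\sigma,\ell]}|D^if| .
\end{equation}
By (\ref{eq:reg}), the second term in (\ref{eq:neumann}) is thus bounded by $\Lambda\sigma^Mw(0)$ at $\ell=0$.

We now estimate $\tilde b$. Suppose first that $\ell\le-\sigma_1$, and put $a=\min(1,|\ell|)\ge\sigma_1$. On the complex disc $|z-\ell|\le a/2$, the analytic continuation of $b$ satisfies $|b'/b|\le k+4L/a\le2m/a$. Hence $|b(z)|\le e\,b(\ell)$ for $|z-\ell|\le a/(2m)$. Since $M\sigma\le a/(4m)$, Cauchy's estimates give
\[
|D^ib|\le e\,i!\,(4m/a)^i\,b(\ell)\quad\text{on }[\ell-M\sigma,\ell].
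\]
By (\ref{eq:diff}), the $i$-th term of $\tilde b(\ell)$, for $1\le i<M$, is at most $e\,10^{-i}b(\ell)$ in modulus. So $\tilde b(\ell)\ge b(\ell)/2$.

If $-\sigma_1<\ell<M\sigma$, then $|\tilde b(\ell)|\le2^M\sup_{[-2\sigma_1,0]}b\le\Lambda\sigma^L\le\Lambda\sigma^M$. If $\ell\ge M\sigma$, then $\tilde b(\ell)=0$.

Finally, $\mu*\tilde b(0)=\E[\tilde b(-\log|X|);X\ne0]$. The middle range of $\ell$ occurs only when $1/2\le|X|\le2$, an event of probability at most $2^kw(0)$. On $\{|X|>2\}$ we have $b(-\log|X|)\ge(3/4)^L|X|^{-k}$. Together with (\ref{eq:tail}), this gives
\[
q(0)\ge2^{-m}S-\Lambda\sigma^Mw(0)\ge\big(2^{-m}-\Lambda\sigma^{k+1}\big)S .
\]
Since $m=21k$, the last bracket is nonnegative when $\sigma\le(\kappa/m)^{C_1}$, for a large absolute constant $C_1$.
\end{proof}

\begin{proof}[\bf Proof of Corollaries \ref{cor:eaton} and \ref{cor:product}]
For the first corollary we may assume that $Y\ne0$ with positive probability. By (\ref{eq:version}), $N(x)=\|\ip{X}{x}\|_{L_p}/\|Y\|_{L_p}$. So $N$ is a $(p-1)$-convex norm by (F1), and Theorem \ref{thm:walk} applies. A coordinate of a rotation invariant vector in $\R^3$ is a scale mixture of the uniform law on $[-1,1]$, and is therefore unimodal.

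For the second corollary, apply Theorem \ref{thm:walk} to $f_j/f_j(0)$, for each nonzero coefficient $f_j$ in (F4).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:smooth}]
Constants may now depend on $N$. Put $F(\ell)=\varphi(e^\ell)$ and $w(\ell)=e^{n|\ell|}$. Given $\theta$ and $H$, let $\zeta$ have a fixed smooth, rotation invariant density supported in the unit ball of $H$. Its characteristic function is $\Psi(|P\xi|)$, where $\Psi$ is an even Schwartz function.

Let $\eta_\lambda$ be the law of $-\log N(\theta+\lambda\zeta)$. For small $\lambda$ it is supported in $[-1/n,1/n]$, and $\int|s|\,d\eta_\lambda\le2A\lambda^2$. Since $\varphi\circ N$ is the characteristic function of $X$,
\[
F*\eta_\lambda=\E J_X,\qquad
J_\xi(\ell)=\E\big[\cos(e^\ell\ip{\xi}{\theta})\,\Psi(\lambda e^\ell|P\xi|)\big].
\]
The function $J_0$ is constant. For $\xi\ne0$, put $y=|\xi|e^\ell$. By (\ref{eq:spread}), every Schwartz function $\Psi_1$ satisfies $\E|\Psi_1(\lambda e^\ell|P\xi|)|\le C(\lambda y)^{1-n}$. This applies to all the functions $(t\partial_t)^i\Psi$. Leibniz's rule then gives
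\[
|J_\xi|\le C(\lambda y)^{1-n},\qquad |D^nJ_\xi|\le C\lambda^{1-n}y .
\]
For the second bound when $y\le1$, note that each differentiated factor is $O(y)$.

Take $\lambda=cv^{1/4}$ with $c$ small, and $v\le v_0$ with $v_0$ small. The last two bounds and (\ref{eq:heat}) give
\[
R(v):=\|D^nF*\eta_\lambda*G_v\|_w\le Cv^{-(n+1)/4}\,\E\min\big\{\sqrt v\,|X|,\ (\sqrt v\,|X|)^{1-n}\big\}.
\]
By Fubini's theorem, $\int_0^{v_0}v^{(n+1)/4}R(v)\,dv/v<\infty$.

Put $U(v)=\|D^nF*G_v\|_w$. As $F$ is bounded, $U(v)\le Cv^{-n/2}$. We may therefore iterate Lemma \ref{lem:deconv} with $m=n$, to get $U(v)\le\sum_{i\ge0}4^{-i}R((1-1/n)^iv)$. Hence
\begin{equation}\label{eq:besov}
\int_0^{v_0}v^{(n+1)/4}\,U(v)\,\frac{dv}{v}<\infty .
\end{equation}

Let $0\le r\le(n-1)/2$ be an integer. By (\ref{eq:heat}), $\|D^{r+2n}F*G_s\|_w\le Cs^{-(r+n)/2}U(s/2)$. Apply (\ref{eq:taylor}) with $u=D^rF$ and $j=n$. The integrand has norm at most $Cs^{(n-r)/2-1}U(s/2)$. This is integrable by (\ref{eq:besov}), because $(n-r)/2\ge(n+1)/4$. Thus $D^rF*G_v$ converges locally uniformly as $v\to0$, and $D^rF$ is continuous.
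\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fail}]
We add a small oscillation of frequency $\tau$ to a fixed function, and we adapt the norm to this oscillation by a fixed point argument. The construction uses the classical fact that the Wiener norm of $e^{i\tau f}$ grows only logarithmically when $f$ is piecewise linear (Kahane, 1970).

Put $\delta=1/(4n+32)$ and $\varepsilon=\tau^{-1-\delta}$, where $\tau$ is large. Constants may depend on $n$, but not on $\tau$ or on the measure $\varsigma$ below.

Let $V$ have a density proportional to $(1+|y|^2)^{-(n+2)/2}$ on $\R^n$. Its marginals have density $\frac12(1+s^2)^{-3/2}$. Hence, for $u\in\S^{n-1}$,
\begin{equation}\label{eq:ellipsoid}
|x|_u:=\big(\ip{u}{x}^2+\varepsilon^2|x|^2\big)^{1/2}=\E|\ip{u+\varepsilon V}{x}| .
\end{equation}
Let $\mathcal M$ be the set of positive measures on $\S^{n-1}$ of mass at most $1/\tau$. For $\varsigma\in\mathcal M$, define
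\[
N_\varsigma(x)=\sum_{i=1}^n|x|_{e_i}+\int|x|_u\,\varsigma(du).
\]
This norm is smooth off the origin, and it embeds in $L_1$ by (\ref{eq:ellipsoid}). It satisfies $|x|\le N_\varsigma(x)\le(2n+2)|x|$. On compact sets avoiding the origin, $|\partial^\alpha N_\varsigma|\le C_\alpha\varepsilon^{1-|\alpha|}$ for $|\alpha|\ge1$.

Fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$, and put
\[
\phi(t)=\chi(t)\cos\tau t,\qquad\psi_\varsigma=\phi\circ N_\varsigma .
\]
Fix also a smooth function $\chi_1$, compactly supported in $\{0<|x|<3\}$, that equals $1$ on the shell $1/(2n+2)\le|x|\le2$. Then $\psi_\varsigma=\chi_1\psi_\varsigma$.

\medskip\noindent
\textbf{Step 1: the spectrum of the oscillation.} Put $\Omega(\xi)=(1+|\xi|)^2(1+\varepsilon|\xi|)^{n+3}$. We show that, for large $\tau$,
\begin{equation}\label{eq:wiener}
\int\Omega\,|\hat\psi_\varsigma|\,d\xi\le\tau^{9/4},\qquad\varsigma\in\mathcal M .
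\end{equation}
Let $\cA$ be the Banach algebra of restrictions to $\{|x|\le3\}$ of Fourier transforms of finite complex measures, with the quotient norm. The coordinate functions lie in $\cA$, so $\|e^{i\ip{\xi}{\cdot}}-e^{i\ip{\xi'}{\cdot}}\|_\cA\le C\min(1,|\xi-\xi'|)$. On $[-3,3]$ we have $|s|=\sum_ja_j\cos(\pi js/3)$ with $a_j=O(j^{-2})$. Put $\gamma=1/(1+\delta)$. First for $|\xi|,|\xi'|\le1$, and then in general by homogeneity, we obtain
\[
\big\|\,|\ip{\xi}{\cdot}|-|\ip{\xi'}{\cdot}|\,\big\|_\cA\le C|\xi-\xi'|^\gamma\max(|\xi|,|\xi'|)^{1-\gamma}.
\]
Since $\E|V|<\infty$ and $\varepsilon^\gamma=1/\tau$, formula (\ref{eq:ellipsoid}) gives $\|N_\varsigma-\sum_i|x_i|\,\|_\cA\le C/\tau$.

On the line, the Fourier transform of $e^{(is-1)|t|}$ is $(1-i(s+\xi))^{-1}+(1-i(s-\xi))^{-1}$. Its $L^1$ norm is at most $C\log(2+|s|)$. As $e^{|x_i|}\in\cA$, we conclude that
\[
\|(\chi_1e^{isN_\varsigma})^\wedge\|_{L^1}\le C(\log\tau)^n,\qquad|s|\le2\tau .
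\]
For $|s|\ge2\tau$, the bounds on the first $n+1$ derivatives of $N_\varsigma$ show that this $L^1$ norm is at most $C|s|^{2n+2}$. Now write $\psi_\varsigma=(2\pi)^{-1}\int\hat\phi(s)\chi_1e^{isN_\varsigma}\,ds$, where $2\hat\phi(s)=\hat\chi(s-\tau)+\hat\chi(s+\tau)$. It follows that $\|\hat\psi_\varsigma\|_{L^1}\le C(\log\tau)^n$.

For $|\xi|\le\tau^{1+2\delta}$ we have $\Omega(\xi)\le C\tau^{2+(n+7)\delta}$. Since $\tau\le1/\varepsilon$, we also have $|\partial^\alpha\psi_\varsigma|\le C_\alpha\varepsilon^{-|\alpha|}$, and so $|\hat\psi_\varsigma(\xi)|\le C_j(\varepsilon|\xi|)^{-j}$ for every $j$. With $j$ large, the region $|\xi|>\tau^{1+2\delta}$ contributes $O(1)$ to the integral in (\ref{eq:wiener}). This proves (\ref{eq:wiener}), because $(n+8)\delta=1/4$.

\medskip\noindent
\textbf{Step 2: the choice of the norm.} Send $\varsigma\in\mathcal M$ to the image of the measure $\tau^{-13/4}\Omega|\hat\psi_\varsigma|\,d\xi$ under $\xi\mapsto\xi/|\xi|$. By (\ref{eq:wiener}), this maps the weakly compact convex set $\mathcal M$ into itself. The map is continuous, since weak convergence of $\varsigma$ implies convergence of $\psi_\varsigma$ in the Schwartz space. The Schauder--Tychonoff theorem provides a fixed point $\varsigma$. We write $N=N_\varsigma$ and $\psi=\psi_\varsigma$.

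\medskip\noindent
\textbf{Step 3: positive definiteness.} Put
\[
\varphi_1(t)=3\int_1^\infty e^{-st}s^{-4}\,ds,\qquad\varphi_0(t)=e^{-t}\varphi_1(t),\qquad\omega(\xi)=(1+|\xi|)^{-n-3}.
\]
Note that $\omega(\xi+y)\ge\omega(\xi)\omega(y)$.

The Fourier transform of $e^{-N}$ is nonnegative. It is at least $c$ on the ball of radius $c$, because $N$ is uniformly comparable to $|\cdot|$. Integrating its dilates gives $(\varphi_1\circ N)^\wedge\ge c\,\omega$. Let $Z$ have characteristic function $e^{-N}$. Then
\[
(\varphi_0\circ N)^\wedge(\xi)\ge c\,\E\,\omega(\xi-Z).
\]

We bound the right side from below by keeping a single jump of $Z$. Recall that $|s|=\pi^{-1}\int_\R(1-\cos rs)r^{-2}dr$. By (\ref{eq:ellipsoid}), the L\'evy measure of $Z$ therefore dominates the measure $\Pi$ defined by
\[
\int f\,d\Pi=\frac1\pi\int\!\!\int_1^\infty\E f\big(r(u+\varepsilon V)\big)\,\frac{dr}{r^2}\,\varsigma(du).
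\]
The mass of $\Pi$ is at most $1/\tau$. Write $Z=Z_1+Z_2$ with independent summands, where $Z_1$ is compound Poisson with intensity $\Pi$. The law of $Z_1$ dominates $e^{-1}\Pi$. We have $\PP(|Z|\le C)\ge3/4$ and $\PP(Z_1\ne0)\le1/\tau$, so $\PP(|Z_2|\le C)\ge1/2$. Hence $\E\,\omega(\xi-Z)\ge c\int\omega(\xi-y)\,\Pi(dy)$.

Let $y\ne0$ and $u=y/|y|$. If $|y|+1\le r\le|y|+2$ and $|V|\le1$, then $|r(u+\varepsilon V)-y|\le4+\varepsilon|y|$. Consequently
\[
\int_1^\infty\E\,\omega\big(\xi-r(u+\varepsilon V)\big)\frac{dr}{r^2}\ge c\,\frac{\omega(\xi-y)}{\Omega(y)} .
\]
We integrate this against $\tau^{-13/4}\Omega(y)|\hat\psi(y)|\,dy$, whose image on the sphere is $\varsigma$ by Step 2. The result is
\[
(\varphi_0\circ N)^\wedge\ge c\,\tau^{-13/4}\,\omega*|\hat\psi|\ge c\,\tau^{-13/4}|\hat\psi| .
\]
The last inequality holds because $\psi=\chi_1\psi$ and $|\hat\chi_1|\le C\omega$. Put $a=\tau^{-10/3}$. For large $\tau$ we obtain
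\begin{equation}\label{eq:dominate}
(\varphi_0\circ N)^\wedge(\xi)>a|\hat\psi(\xi)|\qquad\text{for all }\xi .
\end{equation}
Thus $\varphi_0+a\phi\in\cP(N)$.

\medskip\noindent
\textbf{Step 4: failure in $\R^4$.} We evaluate four-dimensional Fourier transforms at a point of length $\tau$. The transform of $e^{-s|x|}$ equals $Cs(s^2+\tau^2)^{-5/2}$ there. So the transform of $\varphi_0(|x|)$ is at most $C\tau^{-5}$. The transform of $\phi(|x|)$ equals
\[
\frac{4\pi^2}{\tau}\int_1^2\chi(r)\cos(\tau r)J_1(\tau r)\,r^2\,dr .
\]
The Bessel function satisfies $J_1(s)=\sqrt{2/(\pi s)}\,\big(\cos(s-3\pi/4)+O(1/s)\big)$, and $\cos(3\pi/4)<0$. This expression is therefore at most $-c\tau^{-3/2}$ for large $\tau$. Since $a\tau^{-3/2}=\tau^{-29/6}$ exceeds any fixed multiple of $\tau^{-5}$, the transform of $(\varphi_0+a\phi)(|x|)$ is negative at that point. We now fix such a $\tau$.

\medskip\noindent
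\textbf{Step 5: the first moment.} Off the origin, the Fourier transform of $N^p$ is homogeneous, and it is jointly continuous in $p$ and $\xi$ because $N$ is smooth. For $p=1$ it is strictly negative, since this is true of each ellipsoidal norm (\ref{eq:ellipsoid}). By (F3), $\exp(-N^p)$ is positive definite for all $p$ in some interval $[1,p_0]$ with $1<p_0<2$. For such $p$, put
\[
\varphi(t)=\varphi_0(t^p)+a\phi(t).
\]
Integrating dilates as in Step 3 gives $(\varphi_0(N^p))^\wedge(\xi)\ge c(1+|\xi|)^{-n-6}$, uniformly in $p$. This exceeds the rapidly decreasing function $a|\hat\psi|$ outside a ball that does not depend on $p$.

As $p\downarrow1$, the functions $\varphi_0(N^p)$ and $\varphi_0(|x|^p)$ converge in $L^1(\R^n)$ and $L^1(\R^4)$ respectively. Their Fourier transforms therefore converge uniformly. For $p>1$ close to $1$, the strict inequality (\ref{eq:dominate}) persists on that ball, and so does the negative value found in Step 4. Hence $\varphi\in\cP(N)$ and $\varphi\notin\cP(\R^4)$. Finally, $1-\varphi(t)=O(t^p)$ with $p>1$, so
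\[
\E|Y|=\frac2\pi\int_0^\infty\frac{1-\varphi(t)}{t^2}\,dt<\infty .\qedhere
\]
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Ball, K., Carlen, E. A. and Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 463--482.
\item Berg, C. and Porcu, E. (2017). From Schoenberg coefficients to Schoenberg functions. \emph{Constr. Approx.} 45, 217--241.
\item Cambanis, S., Keener, R. and Simons, G. (1983). On $\alpha$-symmetric multivariate distributions. \emph{J. Multivariate Anal.} 13, 213--233.
\item Christensen, J. P. R. and Ressel, P. (1983). Norm dependent positive definite functions on $B$-spaces. In \emph{Probability in Banach Spaces IV}, Lecture Notes in Math. 990, 47--53. Springer.
\item Eaton, M. L. (1981). On the projections of isotropic distributions. \emph{Ann. Statist.} 9, 391--400.
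\item Figiel, T., Lindenstrauss, J. and Milman, V. D. (1977). The dimension of almost spherical sections of convex bodies. \emph{Acta Math.} 139, 53--94.
\item Gneiting, T. (1998). On $\alpha$-symmetric multivariate characteristic functions. \emph{J. Multivariate Anal.} 64, 131--147.
\item Gneiting, T. (1999). On the derivatives of radial positive definite functions. \emph{J. Math. Anal. Appl.} 236, 86--93.
\item Kahane, J.-P. (1970). \emph{S\'eries de Fourier absolument convergentes}. Springer.
\item Koldobsky, A. (2005). \emph{Fourier Analysis in Convex Geometry}. American Mathematical Society.
\item Koldobsky, A. (2009). Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.
\item Lopez de Prado, M., Peron, A. P. and Porcu, E. (2022). Dimension walks on generalized spaces. arXiv:2205.04879.
\item Matheron, G. (1973). The intrinsic random functions and their applications. \emph{Adv. Appl. Probab.} 5, 439--468.
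\item Milman, V. D. and Schechtman, G. (1986). \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Math. 1200. Springer.
\item Misiewicz, J. K. (1996). Substable and pseudo-isotropic processes: connections with the geometry of subspaces of $L_\alpha$-spaces. \emph{Dissertationes Math.} 358.
\item Richards, D. St. P. (1986). Positive definite symmetric functions on finite dimensional spaces. I. Applications of the Radon transform. \emph{J. Multivariate Anal.} 19, 280--298.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 811--841.
\end{list}

\end{document}
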